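# A short proof of consistency for the computable first projection-pursuit direction under elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bali and Boente (2014) showed that maximizing a penalized robust scale over the normalized observations gives a strongly consistent estimator of the first principal direction of an elliptical distribution on a Hilbert space. Their theorem assumes a known center that is not an atom, a simple largest eigenvalue, a uniformly consistent scale, and vanishing penalties that are finite on the data. We give a short, self-contained proof under the same assumptions, with no Gaussian mixture representation and no weak compactness argument.

*MSC:* 62F35, 62H25

*Keywords:* Elliptical distributions; Functional principal components; Projection-pursuit; Robust estimation; Strong consistency

## 1. Introduction

The first principal direction of a distribution is the one along which the projections are most dispersed. Measuring dispersion with a robust scale leads to the projection-pursuit estimators of Li and Chen (1985), which Bali et al. (2011) extended to functional data. Exact maximization over the unit sphere is rarely feasible, so Croux and Ruiz-Gazen (1996, 2005) restricted the search to the directions of the observations. Bali and Boente (2014) added roughness penalties to this *CR algorithm*. Their Theorem 3.1 establishes the consistency of the resulting first direction for elliptical distributions on a separable Hilbert space.

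Their proof, the only one we know of, has three stages. First, it shows that an observation has a positive probability of pointing almost along the target. This stage treats scatter operators of finite and infinite rank separately, and in the second case relies on the Gaussian scale mixture representation of Boente et al. (2014). Next, it follows the best aligned observation as the sample grows. Since this observation and the penalty both change with the sample size, controlling its roughness takes a probability bound that is uniform in the penalty, followed by the Borel–Cantelli lemma. Finally, it passes from the scale to the direction through weak continuity and Lemma 4.1 of Bali et al. (2011).

We keep their plan of comparing the estimator with a well aligned observation, and simplify each stage.

1. Plane rotations carry any nonzero point of the support to a point of the support that lies almost on the first axis. One argument covers every rank.
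2. The observation used for comparison is held fixed. Its roughness is then a constant, so its penalty vanishes automatically and the second stage is no longer needed.
3. A single inequality bounds the angular error and both penalties at once.

Beyond elementary analysis and probability, we use only two textbook facts. A compact self-adjoint operator has an orthonormal basis of eigenvectors, and a law on a separable Hilbert space is determined by its characteristic functional.

The individual devices are classical. For the behavior of elliptical laws under linear maps, see Cambanis et al. (1981) and Lemma 2.1 of Bali and Boente (2009). Removing coordinates by successive plane rotations is the method of Givens (1958). Comparison with a fixed element is customary for vanishing penalties, as in Silverman (1996) and Bali et al. (2011), where that element is the true direction. The eigenvalue gap bound (5) below is the usual one for a Rayleigh quotient.

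Section 2 describes the estimator and the model. Section 3 states the theorem and an extension obtained by the same argument. Section 4 gives some final comments, and the Appendix contains the proofs.

## 2. The computable estimator

### 2.1. Preliminaries

Let $\mathcal H$ be a real separable Hilbert space, and let $X,X_1,X_2,\dots$ be independent random elements of $\mathcal H$ with law $P$. Let $\sigma_{\mathrm R}$ be a scale functional, so that replacing a real random variable $Y$ by $aY+b$ multiplies its scale by $|a|$. We write $\sigma(\alpha)$ for the scale of $\langle\alpha,X\rangle$, and $s_n(\alpha)$ for the scale of the empirical distribution of $\langle\alpha,X_1\rangle,\dots,\langle\alpha,X_n\rangle$.

Roughness is measured by $\Psi(\alpha)=\|D\alpha\|^2$, where $D:\mathcal H_S\to\mathcal H$ is a linear operator on a linear subspace $\mathcal H_S$ of smooth elements. The penalty parameters are $\nu=\nu_n\ge0$ and $\rho=\rho_n\ge0$. We put $\langle\alpha,\beta\rangle_\nu=\langle\alpha,\beta\rangle+\nu\langle D\alpha,D\beta\rangle$, with associated norm $\|\cdot\|_\nu$. In the *raw* case $\nu=\rho=0$, we take $\mathcal H_S=\mathcal H$ and $D=0$, so that no smoothness is required.

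### 2.2. The estimator of the first direction

Suppose that the center is known and, after a translation, equal to $0$. For unit vectors $\alpha\in\mathcal H_S$, define

$$
J_n(\alpha)=\frac{s_n^2(\alpha)-\rho\Psi(\alpha)}{1+\nu\Psi(\alpha)}. \tag{1}
$$

The candidate directions are $\alpha_i=X_i/\|X_i\|$. The estimator $\widehat\phi_1$ is any maximizer of $J_n$ over $\{\alpha_1,\dots,\alpha_n\}$; Bali and Boente (2014) denote it with a double hat. Their scale-penalized estimator is $\widehat\phi_1$ with $\nu=0$, and their norm-penalized estimator is $\widehat\phi_1/\|\widehat\phi_1\|_\nu$ with $\rho=0$.

### 2.3. Elliptical families

Let $\boldsymbol\Gamma$ be a compact, self-adjoint, positive semi-definite operator. We write $X\sim\mathcal E(\mu,\boldsymbol\Gamma)$ if there is a function $\varphi$ such that, for every bounded linear $A:\mathcal H\to\mathbb R^d$, the vector $A(X-\mu)$ has characteristic function $\mathbf t\mapsto\varphi(\mathbf t^{\mathrm T}A\boldsymbol\Gamma A^*\mathbf t)$. Equivalently,

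$$
\mathbb E\,e^{\mathrm i\langle\alpha,X-\mu\rangle}=\varphi(\langle\alpha,\boldsymbol\Gamma\alpha\rangle),\qquad\alpha\in\mathcal H. \tag{2}
$$

Fix an orthonormal basis $\{\phi_j\}$ of $\mathcal H$ with $\boldsymbol\Gamma\phi_j=\lambda_j\phi_j$. Whenever a statement names $\lambda_1,\dots,\lambda_m$, these are the $m$ largest eigenvalues in decreasing order, counted with multiplicity. The others, including any zeros, may be listed in any order. We set $\lambda_j=0$ for $j>\dim\mathcal H$.

Suppose that $\lambda_1>0$ and let $Z=\langle\phi_1,X-\mu\rangle/\sqrt{\lambda_1}$. Comparing characteristic functions through (2) gives

$$
\langle\alpha,X-\mu\rangle\sim\langle\alpha,\boldsymbol\Gamma\alpha\rangle^{1/2}Z. \tag{3}
$$

Hence $\sigma^2(\alpha)=c\langle\alpha,\boldsymbol\Gamma\alpha\rangle$, where $c$ is the squared scale of $Z$. This is the Fisher-consistency identity of Bali et al. (2011). As in Bali and Boente (2014), it is understood throughout that $c>0$ and that $\boldsymbol\Gamma$, which is defined only up to a positive factor, is normalized so that $c=1$. Thus

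$$
\sigma^2(\alpha)=\sum_j\lambda_j\langle\alpha,\phi_j\rangle^2. \tag{4}
$$

In particular, for $\|\alpha\|=1$,

$$
\lambda_1\langle\alpha,\phi_1\rangle^2\le\sigma^2(\alpha)\le\lambda_1-(\lambda_1-\lambda_2)\left(1-\langle\alpha,\phi_1\rangle^2\right). \tag{5}
$$

## 3. Consistency of the approximated estimators

The assumption on the scale estimator is the one used by Bali and Boente (2014).

**A1.** $\delta_n=\sup_{\|\alpha\|=1}|s_n^2(\alpha)-\sigma^2(\alpha)|\xrightarrow{a.s.}0$.

The following is their Theorem 3.1.

**Theorem 3.1.** *Let $X_1,X_2,\dots$ be i.i.d. $\mathcal E(0,\boldsymbol\Gamma)$ with $\lambda_1>\lambda_2$. Suppose that $\mathbb P(X_1=0)=0$, that $\mathbb P(X_1\in\mathcal H_S)=1$ and that **A1** holds. If $\nu_n\to0$ and $\rho_n\to0$, then*

(a) $\langle\widehat\phi_1,\phi_1\rangle^2\xrightarrow{a.s.}1$, *so that $\widehat\phi_1\xrightarrow{a.s.}\phi_1$ for a suitable choice of signs;*

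(b) $\nu\Psi(\widehat\phi_1)\xrightarrow{a.s.}0$ *and* $\rho\Psi(\widehat\phi_1)\xrightarrow{a.s.}0$;

(c) $s_n^2(\widehat\phi_1)\xrightarrow{a.s.}\lambda_1$.

By (b), $\|\widehat\phi_1\|_\nu\to1$ almost surely, so the norm-penalized estimator is also consistent. The case $\mathcal H=\mathbb R^p$, $\nu=\rho=0$ gives their Corollary 3.1 on the original CR algorithm.

Section 5 of Bali and Boente (2014) leaves open the consistency of the later directions and the effect of estimating the center. The argument for Theorem 3.1 applies to both. Given a location estimator $\widehat\mu$, let $\widetilde X_i=X_i-\widehat\mu$. For $k=1,2,\dots$, put

$$
Y_i^{(k)}=\widetilde X_i-\sum_{j<k}\frac{\langle\widetilde X_i,\widehat\phi_j\rangle_\nu}{\|\widehat\phi_j\|_\nu^2}\,\widehat\phi_j, \tag{6}
$$

and let $\widehat\phi_k$ maximize $J_n$ over the vectors $Y_i^{(k)}/\|Y_i^{(k)}\|$ with $i\le n$ and $Y_i^{(k)}\ne0$. The resulting directions are orthogonal for $\langle\cdot,\cdot\rangle_\nu$. Up to normalization, this is the procedure that those authors describe.

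**Proposition 3.1.** *Let $X_i\sim\mathcal E(\mu,\boldsymbol\Gamma)$. Suppose that the hypotheses of Theorem 3.1 hold for $X_i-\mu$ and that $\lambda_1>\dots>\lambda_q>\lambda_{q+1}$. Suppose also that, almost surely, $\widehat\mu-\mu\in\mathcal H_S$ and*

$$
\|\widehat\mu-\mu\|\to0,\qquad(\nu+\rho)\Psi(\widehat\mu-\mu)\to0. \tag{7}
$$

*Then, for each $k\le q$, the estimator $\widehat\phi_k$ is almost surely defined for all large $n$, and (a)–(c) hold with $\widehat\phi_k,\phi_k,\lambda_k$ in place of $\widehat\phi_1,\phi_1,\lambda_1$.*

## 4. Concluding remarks

The proof of Theorem 3.1 is carried out on a fixed sample path. It therefore also covers data-driven penalty parameters, provided that they tend to zero almost surely.

Bali and Boente (2014) expected the later directions to require a rate of convergence for the estimated projections. Proposition 3.1 shows that no rate is needed, because the projections only have to converge at one fixed observation at a time.

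Condition (7) is trivial when the center is known, and for the raw estimators it is just strong consistency of $\widehat\mu$. For penalized estimators with an estimated center, its second part is an additional assumption, which we have not verified for particular estimators such as the spatial median. As in the original theorem, the penalized results require smooth observations.

## Appendix. Proofs

Write $x_j=\langle x,\phi_j\rangle$ for the coordinates of a point $x\in\mathcal H$. The *support* $S$ of $P$ is the set of points all of whose neighborhoods have positive probability. By separability, it is the smallest closed set of probability one.

**Lemma A.1.** *Let $X_1,X_2,\dots$ be i.i.d. $\mathcal E(0,\boldsymbol\Gamma)$, with $\lambda_1>0$ and $\mathbb P(X_1=0)<1$. Then, almost surely,*

$$
\sup_{i:\,X_i\ne0}\left\langle X_i/\|X_i\|,\phi_1\right\rangle^2=1.
$$

**Proof.** The idea is to slide a point of $S$ along an ellipse to the end of its major axis. We claim that, *for $x\in S$ and $j\ge2$, there is $y\in S$ with $y_j=0$, $\|y\|\ge\|x\|$, and $y_\ell=x_\ell$ for $\ell\ne1,j$.*

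If $\lambda_j=0$, then $\langle X,\phi_j\rangle=0$ almost surely by (3), so $x_j=0$ and we take $y=x$. Otherwise, let $L=\operatorname{diag}(\sqrt{\lambda_1},\sqrt{\lambda_j})$ and let $R$ be a rotation of $\mathbb R^2$ that sends $L^{-1}(x_1,x_j)^{\mathrm T}$ to the first axis. Let $T$ act as $LRL^{-1}$ on coordinates $1$ and $j$, and as the identity on the others. Since $\boldsymbol\Gamma$ acts as $L^2$ on these two coordinates, $T\boldsymbol\Gamma T^*=\boldsymbol\Gamma$, and so $TX\sim X$ by (2). The closed set $T^{-1}(S)$ thus has probability one and contains $S$. Hence $y=Tx$ lies in $S$, and

$$
y_j=0,\qquad y_1^2=\lambda_1\left(\frac{x_1^2}{\lambda_1}+\frac{x_j^2}{\lambda_j}\right)\ge x_1^2+x_j^2,
$$

which proves the claim.

Now take a nonzero $x\in S$ and $\epsilon>0$, and choose $d\ge1$ with $\sum_{j>d}x_j^2<\epsilon\|x\|^2$. Applying the claim successively for $j=2,\dots,d$ gives $y\in S$ with

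$$
\|y\|^2-y_1^2=\sum_{j>d}x_j^2<\epsilon\|x\|^2\le\epsilon\|y\|^2.
$$

The open set $\{y:y_1^2>(1-\epsilon)\|y\|^2\}$ therefore meets $S$ and has positive probability. By independence, it almost surely contains some $X_i$. Taking $\epsilon=1/2,1/3,\dots$ gives the result. □

**Proof of Theorem 3.1.** Fix an outcome for which $\delta_n\to0$, every $X_i$ lies in $\mathcal H_S\setminus\{0\}$, and the conclusion of Lemma A.1 holds. Such outcomes have probability one. Let $M_n=J_n(\widehat\phi_1)$.

For each fixed $i$, we have $M_n\ge J_n(\alpha_i)$ when $n\ge i$. Since $\Psi(\alpha_i)$ is finite and does not depend on $n$, (1) and (5) give

$$
\liminf_n M_n\ge\lim_nJ_n(\alpha_i)=\sigma^2(\alpha_i)\ge\lambda_1\langle\alpha_i,\phi_1\rangle^2.
$$

Taking the supremum over $i$ yields $\liminf_nM_n\ge\lambda_1>0$.

By (1),

$$
s_n^2(\widehat\phi_1)=M_n+\rho\Psi(\widehat\phi_1)+M_n\,\nu\Psi(\widehat\phi_1). \tag{A.1}
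$$

The left side is at most $\sigma^2(\widehat\phi_1)+\delta_n$, so the upper bound in (5) gives

$$
(\lambda_1-\lambda_2)\left(1-\langle\widehat\phi_1,\phi_1\rangle^2\right)+\rho\Psi(\widehat\phi_1)+M_n\,\nu\Psi(\widehat\phi_1)\le\lambda_1-M_n+\delta_n. \tag{A.2}
$$

The right side has upper limit at most $0$. For large $n$ we have $M_n\ge\lambda_1/2$, so the three terms on the left are nonnegative and each tends to $0$. This proves (a) and (b). By (a) and (5), $\sigma^2(\widehat\phi_1)\to\lambda_1$, and (c) follows because $\delta_n\to0$. □

The proof of Theorem 3.1 is now complete. What follows concerns only the extension.

**Proof of Proposition 3.1.** Translations change neither $s_n$ nor $\sigma$, so assume that $\mu=0$. Put $\tau=\nu+\rho$. We argue by induction on $k$, on an event of probability one. Suppose that the conclusions hold for all $j<k$, which is vacuous when $k=1$, and choose signs so that $\widehat\phi_j\to\phi_j$. We will use the Cauchy–Schwarz bound

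$$
\left|\langle u,v\rangle_\nu-\langle u,v\rangle\right|^2\le\nu\Psi(u)\cdot\nu\Psi(v),\qquad u,v\in\mathcal H_S. \tag{A.3}
$$

Let $\pi$ be the orthogonal projection onto $\{\phi_1,\dots,\phi_{k-1}\}^\perp$. By (2), $\pi X\sim\mathcal E(0,\pi\boldsymbol\Gamma\pi)$, and this scatter operator has leading eigenpair $(\lambda_k,\phi_k)$. Moreover, $\pi X$ is not almost surely zero, since $\sigma^2(\phi_k)=\lambda_k>0$. Lemma A.1 gives $\sup_i\langle\beta_i,\phi_k\rangle^2=1$, where $\beta_i=\pi X_i/\|\pi X_i\|$ and $i$ ranges over the indices with $\pi X_i\ne0$.

Fix such an $i$. Since $\Psi^{1/2}$ is a seminorm, (7) gives $\widetilde X_i\to X_i$ and $\tau\Psi(\widetilde X_i)\to0$. By (A.3) and the induction hypothesis, the $j$th coefficient in (6) tends to $\langle X_i,\phi_j\rangle$. Consequently, $Y_i^{(k)}\to\pi X_i\ne0$ and $\tau\Psi(Y_i^{(k)})\to0$. Thus $\widehat\phi_k$ is defined for large $n$, and **A1** and (4) give

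$$
J_n\left(Y_i^{(k)}/\|Y_i^{(k)}\|\right)\to\sigma^2(\beta_i)\ge\lambda_k\langle\beta_i,\phi_k\rangle^2.
$$

Taking the supremum over $i$ shows that $M_n=J_n(\widehat\phi_k)$ satisfies $\liminf_nM_n\ge\lambda_k>0$.

Identity (A.1) holds with $\widehat\phi_k$ in place of $\widehat\phi_1$, and its left side is at most $\lambda_1+\delta_n$. Hence $\nu\Psi(\widehat\phi_k)$ is bounded. For $j<k$ we have $\langle\widehat\phi_k,\widehat\phi_j\rangle_\nu=0$ and $\nu\Psi(\widehat\phi_j)\to0$, so (A.3) gives $\langle\widehat\phi_k,\widehat\phi_j\rangle\to0$, and therefore $\langle\widehat\phi_k,\phi_j\rangle\to0$. By (4),

$$
\lambda_k\langle\widehat\phi_k,\phi_k\rangle^2\le\sigma^2(\widehat\phi_k)\le\lambda_k-(\lambda_k-\lambda_{k+1})\left(1-\langle\widehat\phi_k,\phi_k\rangle^2\right)+o(1).
$$

Using these bounds in place of (5), we obtain (A.2) with indices $k,k+1$ in place of $1,2$ and an extra $o(1)$ on the right. Conclusions (a)–(c) follow as before. □
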